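# From Checking to Finding Counterfactual Causes based on Distance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of states is a counterfactual cause for an error on an execution if the most similar executions that avoid the set are free of the error. Parreaux, Piribauer and Baier showed that, for finite executions of transition systems and reachability or safety effects, one given set can be checked in polynomial time under the prefix, Hamming and Levenshtein distances. They left open how to find causes.

This paper makes two contributions. First, for the prefix and Hamming distances, all sets between two given sets $I\subseteq A$ can be searched in polynomial time, provided that each state of $A\setminus I$ is reachable at only one step number. Checking is the case $I=A$. The proviso holds whenever all maximal paths have the same finite length. Without it, and for the Levenshtein distance even with it, the search is NP-complete. Second, the existence of a cause of size at most $k$ is NP-complete for all three distances. Under the same proviso, it is fixed-parameter tractable in $k$ for the prefix distance. For the Hamming distance, it is then W[1]-hard in $k$, but fixed-parameter tractable in $k$ together with the distance to the closest alternative execution.

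## 1 Introduction

A counterexample produced by a model checker shows that a system can fail, but not which of its events are to blame. Counterfactual reasoning in the sense of Lewis [15] asks whether the failure persists in the most similar executions in which a suspected event does not happen. Groce et al. [10] measured this similarity by distance functions. Parreaux, Piribauer and Baier [17] developed the idea for causes that are sets of states. Their main result on transition systems is that a given set can be checked in polynomial time for the prefix, Hamming and Levenshtein distances.

**Checking and finding causes.** A user typically has a pool of suspicious states and wants a cause within it, preferably a minimal or a small one. Finding causes, and in particular the complexity of finding small ones, is left open in [17]. One obstacle is that being a cause is not a monotone property.

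**Example 1.** A packet is sent through one of four gateways $g_0,\dots,g_3$ along otherwise disjoint lines with traces $aaaa$, $abaa$, $abba$ and $abbb$. It is lost on lines 0 and 2, and line 0 was observed. Line $i$ has Hamming distance $i$ to the observation. So $\{g_0\}$ is a cause for the loss, $\{g_0,g_1\}$ is not, and $\{g_0,g_1,g_2\}$ is a cause again. Checking the pool $\{g_0,g_1\}$ does not reveal that it contains a cause. ⌟

We call a state *timed* if it can be reached at only one step number. In the systems on which [17] uses the ordinary Hamming distance, every state is timed.

**Contributions.** All results concern transition systems and a finite observed execution.

- For the prefix and (generalized) Hamming distances, we find in polynomial time a cause $C$ with $I\subseteq C\subseteq A$, if there is one, whenever the states of $A\setminus I$ are timed (Sec. 3.2). Among these causes, it has the least *radius*, the distance to the closest execution avoiding it. For $I=A$ the hypothesis is void, and we recover Theorems 4, 5 and 7 of [17]. Over timed states, we can also enumerate causes with polynomial delay, and check and compute inclusion-minimal causes.
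- We show that this strengthening fails, unless P = NP, if the hypothesis is dropped or the Levenshtein distance is used (Sec. 3.3). The exception is the prefix distance on state sequences with reachability effects, which needs no hypothesis.
- We settle the question of [17] on causes of size at most $k$ (Sec. 4). The problem is NP-complete and hard to approximate for all three distances. Over timed states, we give fixed-parameter algorithms in $k$ for the prefix distance, and in $k$ and the radius $r$ for the Hamming distance.

| distance | setting | cause between $I$ and $A$ | checking minimality | size $\le k$ (NP-complete in every row) |
|---|---|---|---|---|
| prefix | timed | in P | in P | FPT in $k$ |
| Hamming | timed | in P | in P | W[1]-hard in $k$, FPT in $k+r$ |
| Levenshtein | timed | NP-complete | coNP-complete | |
| all three, on traces | arbitrary | NP-complete | coNP-complete | W[2]-hard in $k$ for $r=0$ |
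| prefix on states | arbitrary, reachability | in P | in P | FPT in $k$ |
| prefix on states | arbitrary, safety | NP-complete | in P | |

*Table 1: Summary of the results.*

**Related work.** The closest work is [17], whose definition we use unchanged and which suggests the radius as a quality measure. Minimality is part of the Halpern–Pearl definition of causality [11], but is not required in [17]. Cause synthesis has been studied for temporal causes, which are properties of input sequences [7, 1]. Heck et al. [12] prove NP-completeness for smallest policy causes in Markov decision processes, where the underlying condition is monotone.

Small causes combine features of length-bounded cuts [9] and of cuts that preserve a connection [6, 5, 13]. Theorem 12 adapts a reduction of Chechik et al. [2] for secluded paths. Our encoding of satisfiability by conflicting states on a path goes back to Gabow et al. [8]. The parameterized algorithms use Marx's important separators [16] and the flow augmentation of Kim et al. [14]. Grouping flow paths in Theorem 15 follows the approach of [14] to bundled cuts. In our problem, the cut must additionally spare an unknown short path.

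## 2 Preliminaries

*Transition systems.* A transition system $\mathcal T=(S,s_{init},\to,L)$ has finitely many states, all reachable from $s_{init}$, and $L$ labels them with letters. Paths start in $s_{init}$ unless stated otherwise, and their length is their number of transitions. A path is *maximal* if it is infinite or ends in a terminal state. Its *trace* is its sequence of labels.

A state is *timed* if all paths to it have the same length, its *depth*. A timed state lies on no cycle. The system is *layered* if all maximal paths have the same finite length. In that case, all states are timed.

*Distance functions.* We use the following distances between maximal paths.

- The prefix distance $d_{pref}^{AP}$ is $0$ for equal traces. Otherwise it is $2^{-p}$, where the longest common prefix of the traces has $p$ letters. We write $d_{pref}$ if each state is its own label.
- The generalized Hamming distance $d_{gHamm}$ is the number of common positions at which the traces differ, plus the difference of their lengths. In layered systems, it is the ordinary Hamming distance $d_{Hamm}$.
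- The Levenshtein distance $d_{Lev}$ is the least number of insertions, deletions and substitutions turning one trace into the other.

Under the last two, a finite and an infinite path have distance $\infty$.

*Cuts.* A *network* is a digraph with a source, a sink, and capacities in $\{1,\infty\}$. A *cut* $Y$ is a set of arcs of capacity 1 that meets all source–sink paths. Let $R(Y)$ be the set of vertices reachable from the source without using $Y$. If cuts exist, a maximum-flow computation yields the *furthest* minimum cut $Y$, which satisfies $R(Z)\subseteq R(Y)$ for all minimum cuts $Z$. We use four published results.

**(F1)** Important separators ([16]; for digraphs, [3, Ch. 8] after splitting vertices). Given a digraph, vertices $s,t$, a vertex set $F\not\ni s,t$, and $k$, one can list in time $4^k\cdot\mathrm{poly}$ some $s$–$t$ separators $X'\subseteq F$ of size at most $k$, with the following property. For every $s$–$t$ separator $X\subseteq F$ of size at most $k$, some listed $X'$ is avoided by all paths from $s$ that avoid $X$.

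**(F2)** Flow augmentation [14, Thm. 1.2]. Given a network $G$ and $K$, one can list in time $2^{O(K^4\log K)}\cdot\mathrm{poly}$ networks that arise from $G$ by adding arcs of capacity $\infty$, such that each inclusion-minimal cut of $G$ of size at most $K$ is a minimum cut in one of them.

**(F3)** [4]. Given nonempty families $\mathcal Q_1,\dots,\mathcal Q_m$ of finite sets, consider choosing $Q_j\in\mathcal Q_j$ to minimize $|Q_1\cup\dots\cup Q_m|$. This is the minimum monotone satisfying assignment problem at depth three. For every $\varepsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}N}$ on inputs of size $N$.

**(F4)** [9]. Deciding whether at most $k$ arcs of an acyclic digraph meet all $s$–$t$ paths of length at most $\ell$ is W[1]-hard in the parameter $k$.

## 3 Finding counterfactual causes in transition systems

We state the search problem (Section 3.1), give polynomial-time algorithms (Section 3.2), and show that their hypotheses are needed (Section 3.3).

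### 3.1 Definition

Fix $\mathcal T$, a set $E$ of terminal states, and an effect $\Phi=\lozenge E$ or $\Phi=\Box\neg E$. A maximal path is *bad* if it satisfies $\Phi$, and *good* otherwise. The observed execution is a finite bad path $\pi=s_0\dots s_n$. The distance of a path always means its distance to $\pi$.

**Definition 2** ([17]). A set $C\subseteq S\setminus E$ visited by $\pi$ is a *$d$-counterfactual cause*, or *cause*, if some maximal path avoids $C$ and all closest such paths are good. Their distance is the *radius* of $C$.

For our distances, the possible values form a well-ordered set, so closest paths exist.

**Lemma 3.** *A set $C\subseteq S\setminus E$ is a cause iff it has a* witness*: a good path that avoids $C$ and is strictly closer than every bad path avoiding $C$.*

*Proof.* A closest path avoiding a cause is a witness. Conversely, if there is a witness, no closest path avoiding $C$ is bad. Moreover, $\pi$ is bad and has distance $0$, so it must visit $C$. ∎

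A witness for $C$ is also a witness for every larger subset of $S\setminus E$ that it avoids.

**Definition 4.** For $I\subseteq A\subseteq S\setminus(E\cup\{s_{init}\})$, the *interval* $[I,A]$ consists of all $C$ with $I\subseteq C\subseteq A$. The states in $A\setminus I$ are *free*. A cause is *minimal* if none of its proper subsets is a cause.

Excluding $s_{init}$ loses nothing, as it belongs to no cause.

### 3.2 Searching an interval in polynomial time

A *race graph* is a digraph with arc weights in $\mathbb N$, a start node $\iota$, two sinks $\top,\bot$ without outgoing arcs, and a set $F$ of *free nodes* containing none of these three. A set $X\subseteq F$ *wins* if, after deleting $X$, the distance from $\iota$ to $\top$ is strictly smaller than that to $\bot$. The former distance is the *value* of $X$. Although winning is not monotone, a single greedily chosen set is optimal.

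**Lemma 5.** *One can compute in polynomial time a set $X^*\subseteq F$ such that, whenever some $X$ wins, $X^*$ wins with at most the same value. For acyclic graphs, linear time suffices.*

*Proof.* Give a path of weight $w$ the *score* $2w$ if it ends in $\bot$, and $2w+1$ if it ends in $\top$. Let $f_X(v)$ be the least score of a path from $v$ to a sink whose nodes after the first avoid $X$. Then $X$ wins iff $f_X(\iota)$ is odd. Here $\infty$ is neither odd nor even.

Run Dijkstra's algorithm backwards with doubled weights, starting with key 0 at $\bot$ and key 1 at $\top$. When a free node is extracted with an even key, put it into $X^*$ and do not relax its incoming arcs. This is an ordinary run on the graph without the arcs entering $X^*$. So the final keys are $f^*:=f_{X^*}$, and

$$\text{a free node } v \text{ lies in } X^* \iff f^*(v)\text{ is even.}\tag{1}$$

In an acyclic graph, one pass in reverse topological order achieves the same.

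We show for all $X$ and $v$: if $f_X(v)$ is odd, then $f^*(v)$ is odd and $f^*(v)\le f_X(v)$. The case $v=\iota$ proves the lemma. We use induction on the least number of arcs of a path attaining $f_X(v)$. The case $v=\top$ is clear.

Otherwise, let $u$ be the second node of such a path. Then $f_X(u)$ is odd and is attained with fewer arcs. By induction, $f^*(u)$ is odd and at most $f_X(u)$. By (1), $u\notin X^*$, and therefore $f^*(v)\le f_X(v)$.

Suppose that $f^*(v)$ is even, and take a path attaining it. Every node after the first lies outside $X^*$ and has an even key, since suffixes of optimal paths are optimal. By (1), none of these nodes is free. So the path also counts for $f_X(v)$, which gives $f_X(v)=f^*(v)$. This contradicts the parities. ∎

**Prefix distance.** We treat each possible radius separately.

**Theorem 6.** *Suppose that*

*(i) $d=d_{pref}^{AP}$ and all free states are timed, or*

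*(ii) $d=d_{pref}$ and $\Phi=\lozenge E$.*

*In polynomial time, one can decide whether $[I,A]$ contains a cause and, if so, compute one of least radius.*

*Proof.* (i) The possible distances are $\theta=0$ and $\theta=2^{-(m+1)}$ for $0\le m\le n$. Say that $C$ *passes* $\theta$ if, within distance $\theta$, some good path and no bad path avoids $C$. By Lemma 3, such a set is a cause of radius at most $\theta$. Conversely, every cause passes its radius. So we look for the least $\theta$ passed by a set in $[I,A]$.

For $\theta=2^{-(m+1)}$, define a race graph $H_\theta$ with all weights 0. Its nodes are the pairs $(s,i)$ with $s\notin I$ such that either $i\le m$ and $L(s)=L(s_i)$, or $i=m+1$. A transition $s\to t$ gives an arc from $(s,i)$ to $(t,\min(i+1,m+1))$ whenever both are nodes. We keep only the pairs reachable from $\iota=(s_{init},0)$. For $i\ge m$, we add the following arcs from $(s,i)$:

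- If $s$ is terminal, an arc to $\top$ or $\bot$, according to whether paths ending in $s$ are good or bad.
- If $s$ lies on a cycle avoiding $I$, an arc to $\top$ or $\bot$, according to whether infinite paths are good or bad. This depends only on $\Phi$.

For $\theta=0$, take $m=n$ and keep only the sink arcs from nodes $(s,n)$ with $s$ terminal.

A free state is timed, so it occurs in at most one node, with which we identify it. No cycle of $\mathcal T$ contains a free state. Hence, for $X\subseteq A\setminus I$, the sink $\top$ is reachable avoiding $X$ iff a good path within distance $\theta$ avoids $I\cup X$. The same holds for $\bot$ and bad paths. Thus $X$ wins iff $I\cup X$ passes $\theta$, and Lemma 5 applies.

(ii) For $m<n$, put $F_m=A\setminus(I\cup\{s_0,\dots,s_m\})$. Let $X_m$ contain the states of $F_m$ from which $E$ is reachable without a further visit to $I\cup F_m$.

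Let $C\in[I,A]$ be a cause of radius $2^{-(m+1)}$, and let $\rho$ be a closest path avoiding it. Then $\rho$ begins with $s_0\dots s_m$, so $C\subseteq I\cup F_m$. No state of $\rho$ from position $m$ on reaches $E$ without a further visit to $I\cup F_m$. Otherwise, a bad path beginning with $s_0\dots s_m$ would avoid $C$. In particular, $\rho$ avoids $I\cup X_m$.

It also follows that every bad path that begins with $s_0\dots s_m$ and avoids $I$ visits $F_m$. Its last such visit is in $X_m$. So $\rho$ is a witness for $I\cup X_m$. It therefore suffices to check the $n$ sets $I\cup X_m$ and compare their radii, using (i) without free states. ∎

**Hamming distance.** Here one weighted race graph covers all radii.

**Theorem 7.** *Let $d=d_{gHamm}$, and let all free states be timed. In polynomial time, one can decide whether $[I,A]$ contains a cause and, if so, compute one of least radius. In particular, for $d_{Hamm}$ on layered systems, every interval can be searched, and linear time suffices.*

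*Proof.* The race graph $H$ has the nodes $(s,i)$ with $s\notin I$ and $0\le i\le n+1$, restricted to those reachable from $\iota=(s_{init},0)$. A transition $s\to t$ gives an arc from $(s,i)$ to $(t,i')$, where $i'=\min(i+1,n+1)$. Its weight is 0 if $i'\le n$ and $L(t)=L(s_{i'})$, and 1 otherwise. For terminal $s$, an arc of weight $\max(n-i,0)$ leads from $(s,i)$ to $\top$ or $\bot$, according to whether paths ending in $s$ are good or bad.

Paths from $\iota$ to a sink now correspond to the finite maximal paths avoiding $I$, and weight equals distance. Again, each free state occurs in at most one node.

Infinite paths have distance $\infty$. If $\Phi=\Box\neg E$, all good paths are finite, so infinite paths do not affect the condition in Lemma 3. If $\Phi=\lozenge E$, infinite paths are good, and they are witnesses only if no bad path remains. In this case, we add a *heavy* arc from $(s,i)$ to $\top$ whenever $s$ lies on a cycle avoiding $I$. Such a cycle contains no free state. The heavy arcs get a common weight exceeding the total weight of the other arcs.

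By Lemma 3, $X$ wins iff $I\cup X$ is a cause. Its value is the radius if the radius is finite, and exceeds all finite radii otherwise. Lemma 5 gives the result. For a layered system, $H$ is acyclic and of linear size. ∎

**Corollary 8.** *Under the hypotheses of Theorem 6 or 7, the causes in $[I,A]$ can be enumerated with polynomial delay. If the hypotheses hold for $[\emptyset,A]$, then in polynomial time one can check whether a set $C\subseteq A$ is a minimal cause, and compute a minimal cause within $A$ if there is one.*

*Proof.* To enumerate, pick a free state $a$ and recurse into those of $[I\cup\{a\},A]$ and $[I,A\setminus\{a\}]$ that contain a cause. A cause $C$ is minimal iff no interval $[\emptyset,C\setminus\{a\}]$ with $a\in C$ contains a cause. To compute a minimal cause, remove states from $A$ one at a time as long as $[\emptyset,A]$ still contains a cause. ∎

**Remark 9.** In any system, a step counter that saturates at $h+1$ preserves the traces and makes all states $(s,i)$ with $i\le h$ timed. So, for $d_{pref}^{AP}$ and $d_{gHamm}$, causes made of events "state $s$ at step $i\le h$" can always be searched in time polynomial in the input size and $h$.

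Theorem 7 also covers $d_{Lev}$ if all states are timed and no label occurs at two depths. An alignment can then match only letters at equal positions, so $d_{Lev}=d_{gHamm}$.

### 3.3 Limits of polynomial-time search

In the reductions, a *link* of length $\ell$ is a chain of $\ell$ transitions through fresh states. A link *to a good (bad) end* leads to a fresh terminal state. The set $E$ consists of the bad ends if $\Phi=\lozenge E$, and of the good ends if $\Phi=\Box\neg E$. In acyclic systems, this treats both effects at once.

**Theorem 10.** *Let $d\in\{d_{pref}^{AP},d_{gHamm},d_{Lev}\}$. For either kind of effect, deciding whether an interval contains a cause is NP-complete, and checking whether a set is a minimal cause is coNP-complete. Hardness holds for acyclic systems with two labels. For $d_{Lev}$, it holds even if all states are timed.*

*Proof.* The upper bounds follow by guessing a set and applying the polynomial-time check of [17, Thms. 4, 7, 8].

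Let $\varphi$ be a 3-CNF formula with $m\ge2$ clauses. Let $O_j$ contain one state for each literal occurrence in clause $j$. Put $O_0=\{x_0\}$ and $O=O_0\cup\dots\cup O_m$. With two further states $s_{init}$ and $z$, the system consists of:

- *main links* from $s_{init}$ to $x_0$, from each state of $O_{j-1}$ to each state of $O_j$, and from each state of $O_m$ to $z$;
- a *conflict link* from $x\in O_i$ to $y\in O_j$ whenever $1\le i<j$ and the two literals are complementary;
- *final links* from $z$, one to a good end and some to bad ends;
- for each $x\in O$, an *entry link* from $s_{init}$ to $x$ and an *exit link* from $x$ to a bad end;
- a *reserve link* from $s_{init}$ to a good end;
- a link $\pi$ from $s_{init}$ to a bad end, with an inner state $p$.

A *route* is a path to $z$ along main and conflict links. It is *clean* if it uses no conflict link. Below, we choose lengths and labels so that, for some $d_0<d_1$:

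(a) A route followed by a final link has distance at least $d_0$. For a clean route, equality holds exactly for the good final link.

(b) Every route that is not clean extends to a bad path of distance $d_0$ by a final link.

(c) Maximal paths using an entry or exit link have distance at least $d_1$. Equality holds for the entry link of any $x$ followed by its exit link. The reserve link has distance $d_1$.

Let $A=O\cup\{p\}$. This set is a cause, since only the reserve link avoids it.

Suppose that $\varphi$ has a satisfying assignment. Obtain $C$ from $A$ by removing $x_0$ and one true occurrence from each clause. Exactly one route avoids $C$, and it is clean. By (a) and (c), its good extension is a witness. So $[\emptyset,A\setminus\{x_0\}]$ contains a cause.

Conversely, let $C\subsetneq A$ be a cause. It contains $p$, so it misses some $x\in O$. The entry and exit links of $x$ form a bad path of distance $d_1$ avoiding $C$. By (c), a witness must therefore be a route followed by the good final link. By (a) and (b), all routes avoiding $C$ are clean. So the witness visits an occurrence in every clause. No two of these are complementary, as their conflict link would give a route that avoids $C$ and is not clean. Hence $\varphi$ is satisfiable.

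Thus $\varphi$ is satisfiable iff $[\emptyset,A\setminus\{x_0\}]$ contains a cause, and also iff $A$ is not minimal. It remains to establish (a)–(c). Note that a path uses at most $m-1$ conflict links.

*All three distances.* Let $N=2m+5$. Main links have length 2, and a conflict link from $O_i$ to $O_j$ has length $2(j-i)-1$. The good final link has length 1, and there are bad final links of lengths $2,\dots,m$. Entry links have length $N-1$ and exit links have length 1. The reserve link and $\pi$ have length $N$. The ends of $\pi$ and of the final links are labeled $b$, and all other states $a$.

The trace of $\pi$ is $a^Nb$. Put $d_0=0$ and $d_1=d(a^Nb,a^{N+1})$. Every other trace of a maximal path has distance at least $d_1$. A route with $q$ conflict links has length $N-1-q$, which gives (a) and (b). A path using an exit link ends with $a$, and a path using an entry link and a final link is longer than $\pi$. The paths for which (c) asserts equality have trace $a^{N+1}$. This gives (c).

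*Levenshtein distance with timed states.* Let $N=m+2$, and let $\pi$ have trace $a^N$. If a word $w$ with $|w|\ge N$ contains $|w|_a$ letters $a$, then

$$d_{Lev}(a^N,w)=|w|-\min(N,|w|_a).\tag{2}$$

Indeed, at most $\min(N,|w|_a)$ letters of $w$ can be matched. The bound is attained by keeping $N$ letters of $w$, with as many $a$'s as possible, and deleting the rest.

The first main link has length $m+1$, the other main links have length 2, and conflict links have length $2(j-i)$. Entry links to $O_j$ have length $t_j=m+1+2j$. So all states are timed. There is one good and one bad final link, both of length $N$. A maximal path through either has $\ell=3m+4+N$ states. Exit links from $O_j$ have length $\ell-t_j\ge N$, and the reserve link has length $\ell$.

The label $a$ is given to $s_{init}$, the $m$ inner states of the first main link, one inner state of each conflict link, the end of the good final link, and all fresh states of $\pi$, the reserve link and the exit links. All other states are labeled $b$.

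Put $d_0=\ell-N$ and $d_1=d_0+1$. A route with $q$ conflict links contains $N-1+q$ letters $a$, so (2) gives (a) and (b). A path through an entry link and a final link contains at most $1+(m-1)+1<N$ of them. A maximal path through an exit link or the reserve link has $\ell+1$ letters, at least $N$ of which are $a$. So (2) gives (c). ∎

The remaining case is $d_{pref}$ with a safety effect. Here searching and checking minimality behave differently.

**Proposition 11.** *For $d_{pref}$ and $\Phi=\Box\neg E$, deciding whether any cause exists is NP-complete, whereas minimal causes can be checked in polynomial time.*

*Proof.* Membership in NP is as before. For hardness, take $O_1,\dots,O_m$ as above and $E=\{e\}$. Add all transitions between consecutive sets in $\{s_{init}\},O_1,\dots,O_m,\{e\}$. Add a backward transition from $y\in O_j$ to $x\in O_i$ whenever $i<j$ and the literals are complementary. Let $\pi=s_{init}\,p$ for a new terminal state $p$. All other maximal paths have distance $1/2$.

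For a consistent choice of one occurrence per clause, $p$ and the unchosen occurrences form a cause. Conversely, a witness visits every $O_j$. If it visited two complementary occurrences, its states would contain a reachable cycle. This would give an equally close bad path avoiding the cause. So a cause exists iff $\varphi$ is satisfiable.

For minimality, let $C'\subsetneq C$ be causes in an arbitrary system. We show that a proper subset of $C$ of the form $C\setminus\{a\}$ or $C\setminus\{s_0,\dots,s_j\}$ is a cause. There are only polynomially many such sets. Write a witness for $C'$ as $\rho=s_0\dots s_j\rho'$ with $j$ maximal. Every maximal path that begins with $s_0\dots s_j$ and avoids $C'$ is good.

Suppose that $\rho'$ visits some $a\in C$. Then $a\notin C'$, and every maximal continuation from $a$ that avoids $C'$ is good. So bad paths avoiding $C\setminus\{a\}$ also avoid $a$. A witness for $C$ is therefore a witness for $C\setminus\{a\}$.

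Otherwise, $\rho$ is a witness for all sets between $C'$ and $C\setminus\{s_0,\dots,s_j\}$. If the latter set differs from $C$, we are done. If not, take $C\setminus\{a\}$ for any $a\in C\setminus C'$. ∎

## 4 Small counterfactual causes

We now ask for a cause with at most $k$ states. The lower bounds hold without restricting the states that a cause may contain. The algorithms allow a pool $A$ to be prescribed.

### 4.1 Lower bounds

**Theorem 12.** *For each of $d_{pref}$, $d_{pref}^{AP}$, $d_{gHamm}$ and $d_{Lev}$, and for either kind of effect, the existence of a cause of size at most $k$ is NP-complete. For every $\varepsilon>0$, a smallest cause is NP-hard to approximate within $2^{\log^{1-\varepsilon}|S|}$. Both lower bounds hold for layered systems, and hence for $d_{Hamm}$.*

*Proof.* Membership in NP was observed in [17]. Take an instance of the problem in (F3) with optimum $\mathit{opt}\ge1$, and let $M=1+\sum_j|\mathcal Q_j|$.

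At depth $j$, place the states $(j,Q)$ for $Q\in\mathcal Q_j$. Add all transitions from $s_{init}$ to the states $(1,Q)$, and from the states $(j,Q)$ to the states $(j+1,Q')$. Each $(m,Q)$ has a link of length 2 to a good end. For each element $u$ and each $1\le t\le M$, add a chain $(u,t,2)\to\dots\to(u,t,m+2)$ whose last state is a bad end. Add transitions $(j,Q)\to(u,t,j+1)$ for all $u\in Q$ and all $t$, and discard unreachable states. Finally, $\pi$ is a link of length $m+2$ from $s_{init}$ to a bad end.

The system is layered. For the distances on traces, give all states the same label. Under each of the four distances, all maximal paths other than $\pi$ are equally close. So a set disjoint from $E$ is a cause iff some good path and no bad path avoids it.

Let $Q_1,\dots,Q_m$ be a choice with union $U$. One inner state of $\pi$, the unchosen states $(j,Q)$, and all states $(u,t,m+1)$ with $u\in U$ form a cause of size less than $M(|U|+1)$. Conversely, a witness for a cause determines a choice with some union $U$. The cause must meet all $M|U|$ disjoint chains belonging to $U$.

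So the least size of a cause is at least $M\cdot\mathit{opt}$ and less than $M(\mathit{opt}+1)$. The problem in (F3) contains vertex cover, which gives NP-hardness. An $\alpha$-approximation for causes gives a $2\alpha$-approximation for $\mathit{opt}$. As the construction has polynomial size, (F3) with $\varepsilon/2$ completes the proof. ∎

In this construction, all causes have Hamming radius 0. So bounding only the radius does not help. The next result shows the limits of bounding the size.

**Proposition 13.** *For either kind of effect, the existence of a cause of size at most $k$, parameterized by $k$, is*

*(i) W[1]-hard for $d_{Hamm}$ on layered systems, and*

*(ii) W[2]-hard for $d_{pref}^{AP}$, $d_{gHamm}$ and $d_{Lev}$ on acyclic systems, even if all causes have radius 0.*

*Proof.* (i) Take an instance of (F4). We may assume that every arc lies on an $s$–$t$ path, that the arcs $e_1,\dots,e_q$ are numbered increasingly along paths, and that $1\le\ell\le q$.

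Make $e_i$ a state of depth $i$ with label $b$. Add links of the appropriate lengths from $s_{init}$ to the arcs leaving $s$, between consecutive arcs, and from the arcs entering $t$ to bad ends of depth $q+1$. Add two more links of length $q+1$ from $s_{init}$. One is $\pi$, leading to a bad end. The other leads to a good end and has exactly $\ell$ inner states labeled $b$. All remaining states are labeled $a$.

The distance of a maximal path is its number of $b$'s. So a set disjoint from $E$ is a cause iff it misses the good link, meets $\pi$, and meets every path representing an $s$–$t$ path of length at most $\ell$. A fresh state of a link attached to some $e_i$ can be replaced by $e_i$. Hence a cause of size at most $k+1$ exists iff $k$ arcs suffice.

(ii) We reduce from the W[2]-hard hitting set problem [3], with nonempty sets $Q_1,\dots,Q_m\subseteq\{1,\dots,q\}$. Let $w=w_0\dots w_{2qm+1}$ have the letter $\#$ at even positions and pairwise distinct other letters at odd positions. For each $j$, create a path $\pi_j$ with trace $w$ to a bad end. For $i\in Q_j$, it visits the shared state $i$ at position $2((i-1)m+j)$. Its other states, except $s_{init}$, are fresh. Add a link with trace $w$ from $s_{init}$ to a good end, and put $\pi=\pi_1$.

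The system is acyclic, because shared states are visited in increasing order. A path with trace $w$ cannot change from $\pi_j$ to a different $\pi_{j'}$ at a shared state, since the two neighboring labels would not fit $w$. So the causes are the sets disjoint from $E$ that miss the good link and meet every $\pi_j$. A fresh state of $\pi_j$ can be replaced by an element of $Q_j$. Hence smallest causes and smallest hitting sets have the same size. ∎

### 4.2 Fixed-parameter algorithms

**Prefix distance.** For a fixed radius, a cause is a separator that spares a good path.

**Theorem 14.** *If $[\emptyset,A]$ satisfies hypothesis (i) or (ii) of Theorem 6, then a cause $C\subseteq A$ with $|C|\le k$ can be found, if there is one, in time $4^k\cdot\mathrm{poly}$.*

*Proof.* Let $C$ be such a cause, with radius $\theta$. We use the notation from the proof of Theorem 6.

In case (i), $C$ separates $\iota$ from $\bot$ in $H_\theta$ and is avoided by a path to $\top$. By (F1), some listed separator has both properties, so it is a cause.

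In case (ii), let $\theta=2^{-(m+1)}$ and let $\rho$ be a closest path avoiding $C$. Then $C\subseteq F_m$ separates $s_m$ from $E$, which we merge into one vertex. By (F1), some listed separator within $F_m$ is avoided by $\rho$, and $\rho$ is a witness for it.

It therefore suffices to check all listed sets for the at most $n+2$ values of $\theta$. ∎

**Hamming distance.** Now only the bad paths within the radius must be cut. These paths can be long even if the radius is small, so we cannot branch over their states. Instead, we compute a set of at most $k$ states that contains a cause, although it need not be one itself. Lemma 5 then extracts the cause.

**Theorem 15.** *Let $d=d_{gHamm}$, let all states of $A$ be timed, and let $k,r\in\mathbb N$. A cause $C\subseteq A$ of size at most $k$ and radius at most $r$ can be found, if there is one, in deterministic time $2^{O(K^4\log K)}\cdot\mathrm{poly}$, where $K=k(r+1)$.*

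*Proof.* Causes are nonempty, so let $k\ge1$. Let $H$ be the race graph from Theorem 7 for $[\emptyset,A]$, without heavy arcs. Its winning sets are the causes of finite radius within $A$, and value equals radius.

By trying all radii up to $r$, we may assume that some $X$ with $|X|\le k$ wins with value exactly $r$. Fix a simple $\iota$–$\top$ path $\rho$ of weight $r$ that avoids $X$. For a node $v$ on $\rho$, let $j(v)$ be the weight of $\rho$ up to $v$. The algorithm tries all the guesses below and verifies its output, so it suffices to analyze the correct guesses.

*Step 1: a network that records weights.* For every node $v$ and $0\le j\le r$, the network $G$ has vertices $v_j^-$ and $v_j^+$. Its arcs are:

- $e(v,j)=(v_j^-,v_j^+)$, of capacity 1 if $v$ is free, and $\infty$ otherwise;
- $(u_j^+,v_{j+w}^-)$, of capacity $\infty$, for each arc $(u,v)$ of weight $w$ with $j+w\le r$;
- $(v_j^+,v_{j+1}^+)$, of capacity $\infty$, for $j<r$.

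The source is $\iota_0^-$ and the sink is $\bot_r^+$. A source–sink path projects to an $\iota$–$\bot$ path of weight at most $r$. So the arcs $e(x,j)$ with $x\in X$ form a cut. Let $Z$ be an inclusion-minimal cut among them. Then $\lambda:=|Z|\le K$.

Using (F2), guess an augmented network in which $Z$ is a minimum cut. From now on, $R(\cdot)$ refers to this network. Since $\rho$ lifts to a path avoiding $Z$,

$$v_{j(v)}^+\in R(Z)\quad\text{for all } v \text{ on }\rho.\tag{3}$$

Compute simple source–sink paths $P_1,\dots,P_\lambda$ that share no arc of capacity 1. Every cut $Y$ of size $\lambda$ consists of exactly one arc $Y(i)$ from each $P_i$. The tail of $Y(i)$ lies in $R(Y)$. Its head does not, because the rest of $P_i$ leads to the sink.

Write $Z(i)=e(x_i,j_i)$. Guess the numbers $j_i$ and the equivalence relation given by $i\sim i'\iff x_i=x_{i'}$. It has at most $k$ classes, so there are at most $K^K$ guesses.

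*Step 2: a cut that conforms to the guess.* Repeatedly compute the furthest minimum cut $Y$, abandoning the guess if there is no cut of size $\lambda$. Write $Y(i)=e(y_i,l_i)$ and apply the first applicable rule:

1. If $l_i\ne j_i$ for some $i$, raise the capacity of $Y(i)$ to $\infty$.
2. If $i\sim i'$, $y_i\ne y_{i'}$ and $j_i\le j_{i'}$ for some $i,i'$, raise the capacity of $Y(i')$ to $\infty$.

Stop if neither rule applies. Each round raises a capacity, so there are polynomially many rounds.

We claim that no arc of $Z$ is ever raised, so that $Z$ remains a minimum cut. An arc $Y(i)$ belongs to $Z$ only if it equals $Z(i)$. This settles rule 1.

For rule 2, suppose that $Y(i')=Z(i')$, and put $x=y_{i'}=x_{i'}=x_i$. As $y_i\ne x$, the arc $Z(i)=e(x,j_i)$ is not in $Y$. Its tail lies in $R(Z)\subseteq R(Y)$, so its head $x_{j_i}^+$ lies in $R(Y)$ as well. Since $j_i\le j_{i'}$, arcs of capacity $\infty$ lead from there to $x_{j_{i'}}^+$. But this vertex is the head of $Y(i')$ and is not in $R(Y)$. This contradiction proves the claim.

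So the procedure stops with a cut $Y$ such that $R(Z)\subseteq R(Y)$. As neither rule applies, $B=\{y_1,\dots,y_\lambda\}$ has at most $k$ elements.

*Step 3: extracting a cause.* Let $B'$ be $B$ without the nodes of $\rho$. We show that $B'$ wins with value at most $r$. The path $\rho$ avoids $B'$ and has weight $r$.

Let $\zeta$ be any $\iota$–$\bot$ path avoiding $B'$, and consider its last visit to a node $v$ of $\rho$. After this visit, $\zeta$ avoids all of $B$. If this suffix had weight at most $r-j(v)$, it would lift to a path from $v_{j(v)}^+$ to the sink that avoids $Y$. This is impossible, since $v_{j(v)}^+\in R(Y)$ by (3).

So the suffix is strictly heavier than the suffix of $\rho$ from $v$, whose weight is $r-j(v)$. Exchanging the two gives an $\iota$–$\top$ path that avoids $B'$ and is strictly lighter than $\zeta$. Hence $B'$ wins.

The algorithm does not know $B'$, but it can apply Lemma 5 to $H$ with $B$ as the set of free nodes. This returns a winning subset of $B$ of value at most $r$, which is the required cause. ∎

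## 5 Conclusion and Outlook

For the prefix and Hamming distances, the polynomial-time check of [17] extends to a search over exponentially many sets, as long as the undecided states are timed. Unless P = NP, there is no such extension to arbitrary states or to the Levenshtein distance. Finding small causes is NP-complete for all three distances. Over timed states, it is fixed-parameter tractable in the size for the prefix distance, and in size and radius together for the Hamming distance.

Several questions remain. The running time in Theorem 15 is dominated by flow augmentation, and a single-exponential algorithm would be of more practical use. We have not determined the parameterized complexity for $d_{pref}$ with safety effects in cyclic systems, or for $d_{Lev}$ over timed states. Searching for causes on infinite executions and in the games of [17] is also left for future work.
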